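# A Short Convergence Proof for the Double-Loop Unadjusted Langevin Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rolland, Eftekhari, Kavis and Cevher (2020) introduced the Double-Loop Unadjusted Langevin Algorithm (DL-ULA) for smooth log-concave targets, and bounded its complexity in KL divergence, total variation and Wasserstein distance. We give a shorter proof of their theorem, with the same parameters and the same three rates. A change of variables bounds the tail of the target, one pointwise inequality handles the projection step, and an induction with a fixed constant concludes. The proof needs no moment estimate, no imported concentration theorem and no rescaling, and it applies to every initial distribution.

## 1. Introduction

Consider a target $\mathrm d\mu^*\propto e^{-f(x)}\,\mathrm dx$ on $\mathbb R^d$, where $f$ is convex and $\nabla f$ is $L$-Lipschitz. The Unadjusted Langevin Algorithm (ULA) with step size $\gamma$ is the Markov chain

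$$x_{i+1}=x_i-\gamma\nabla f(x_i)+\sqrt{2\gamma}\,g_i, \tag{1}$$

driven by independent standard Gaussian vectors $g_i$. Under a linear growth condition on $f$, Durmus et al. (2019) showed that a uniformly chosen iterate has KL error $\epsilon$ after $\mathcal O(Ld^3\epsilon^{-2})$ steps.

Rolland et al. (2020) lowered this to $\tilde{\mathcal O}(Ld^3\epsilon^{-3/2})$. Their algorithm, DL-ULA, runs (1) in stages with geometrically decreasing step sizes, and projects onto a ball after each stage. Their main result, Theorem 10, also gives the rates $\tilde{\mathcal O}(Ld^3\epsilon^{-3})$ in TV and $\tilde{\mathcal O}(Ld^9\epsilon^{-6})$ in $\mathrm W_2$.

The idea behind the algorithm is that a small KL error at one stage gives the next stage a warm start in $\mathrm W_2$. We keep this idea, which is theirs, and replace the estimates that implement it. The original proof combines a moment bound, a concentration theorem and two truncation lemmas. It runs a nonlinear recursion for a normalized target, and then transfers the result to a general target by a push-forward argument.

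Our induction is on the TV error *before* projection. We couple the unprojected sample with an exact sample and apply the same projection to both. The two projections agree whenever the samples do, and otherwise they lie in a common ball. As a result, the tail of the algorithm's law is never estimated.

This paper contributes the following.

- A short proof of all three rates of DL-ULA, with explicit constants and with the hypothesis on the initial distribution removed.
- A derivation of the required tail bound from a single dilation, in place of two imported results.
- A direct proof of the descent inequality of Durmus et al. (2019), which the original analysis quotes. No lemma stated in Rolland et al. (2020) is assumed here.

**Road map.** Section 2 discusses earlier work. Section 3 fixes notation and states the tail bound and the descent inequality. Section 4 presents the algorithm, the projection lemma and the theorem. Appendices A–C contain the proof, and Appendix D proves the descent inequality.

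## 2. Related work

**Log-concave sampling.** Durmus & Moulines (2017) and Durmus et al. (2019) analyzed ULA without strong convexity. Dalalyan et al. (2019) obtained Wasserstein bounds by adding a quadratic penalty, and Altschuler & Chewi (2024) obtained KL bounds from local error estimates. Tong et al. (2026) use a two-loop schedule for mirror Langevin algorithms. These works concern other algorithms or schedules, and we know of no proof of the DL-ULA theorem besides the original one. Rolland et al. (2020) also apply their schedule to constrained sampling, a separate result that we do not treat.

**Origin of the techniques.** Bounding a transport cost on a bounded set through a maximal coupling is classical (Gibbs & Su, 2002). Dilation is likewise a familiar device for log-concave densities. The tail bound in Lemma 2 is the one that Rolland et al. deduce from Durmus et al. (2019) and Lovász & Vempala (2007); only its proof differs.

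Appendix D follows Durmus et al. (2019) in splitting (1) into a gradient step and a Gaussian step. For the Gaussian step they invoke the theory of Wasserstein gradient flows. We use instead the idea of Daneri & Savaré (2008), who run the heat flow for a time that increases along a path of measures. We write the path through a coupling, as in the stochastic interpolants of Albergo et al. (2023), so that the estimate amounts to completing a square.

## 3. Preliminaries

### 3.1. Distances between distributions

We write $\|\cdot\|$ for the Euclidean norm, and set

$$\mathrm{KL}(\mu;\nu)=\mathbb E_\mu\log\frac{\mathrm d\mu}{\mathrm d\nu},\qquad \|\mu-\nu\|_{\mathrm{TV}}=\sup_S|\mu(S)-\nu(S)|,\qquad \mathrm W_2^2(\mu,\nu)=\inf\mathbb E\|X-Y\|^2,$$

where the infimum is over couplings $X\sim\mu$, $Y\sim\nu$. We use the convexity of KL, together with the coupling formula for TV and Pinsker's inequality (see Gibbs & Su, 2002):

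$$\|\mu-\nu\|_{\mathrm{TV}}=\min_{X\sim\mu,\,Y\sim\nu}\Pr(X\ne Y),\qquad \|\mu-\nu\|_{\mathrm{TV}}\le\sqrt{\mathrm{KL}(\mu;\nu)/2}.$$

### 3.2. Log-concave distributions and their tails

We call $\mu^*\propto e^{-f}$ an *$L$-smooth log-concave* distribution when $f$ is convex and $\nabla f$ is $L$-Lipschitz. The growth condition and its normalization are those of Rolland et al. (2020).

**Assumption 1.** *We have $\min f=f(0)=0$, and there are $\eta,M_\eta>0$ such that $f(x)\ge\eta\|x\|$ whenever $\|x\|\ge M_\eta$.*

Throughout, let

$$M=\sqrt{\frac{2d(d+1)}{\eta^2}+M_\eta^2},\qquad\text{so that}\qquad M\ge M_\eta\quad\text{and}\quad \eta M\ge d+1. \tag{2}$$

As in the original theorem, asymptotic notation treats $\eta$ and $M_\eta$ as constants, so $M=\mathcal O(d)$. The symbol $\tilde{\mathcal O}$ hides logarithms of $d$ and $1/\epsilon$.

**Lemma 2 (tail bound).** *Let $\mu^*$ be log-concave and satisfy Assumption 1, and let $Y\sim\mu^*$. For every $R\ge1$,*

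$$\Pr(\|Y\|>MR)\le e^{1-R}.$$

The proof is in Appendix A.

### 3.3. Unadjusted Langevin Algorithm

The next inequality is due to Durmus et al. (2019). It is the only property of ULA that we need, and it is proved in Appendix D.

**Lemma 3 (descent inequality).** *Let $\mu^*$ be $L$-smooth, log-concave and satisfy Assumption 1. Run (1) with $0<\gamma\le1/L$ from a law $\nu_0$ with finite second moment, and let $\nu_i$ be the law of $x_i$. For every $n\ge1$,*

$$\mathrm{KL}\Big(\frac1n\sum_{i=1}^n\nu_i\,;\,\mu^*\Big)\le\frac{\mathrm W_2^2(\nu_0,\mu^*)}{2\gamma n}+Ld\gamma .$$

## 4. DL-ULA for unconstrained sampling

### 4.1. The algorithm

Let $P_\tau$ be the Euclidean projection onto the ball $\{\|x\|\le\tau\}$.

> **Algorithm 1: DL-ULA** (Rolland et al., 2020)
>
> Draw $x_0\sim\mu_0$. For $k=1,2,\dots$:
>
> 1. Starting from $x_{k,0}=x_{k-1}$, perform $n_k$ steps of (1) with step size $\gamma_k$, obtaining $x_{k,1},\dots,x_{k,n_k}$.
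> 2. Draw $i$ uniformly from $\{1,\dots,n_k\}$.
> 3. Set $x_k=P_{\tau_k}(x_{k,i})$.

We write $\bar\mu_k$ for the law of the selected point $x_{k,i}$, and $\tilde\mu_k$ for the law of its projection $x_k$.

### 4.2. From TV to $\mathrm W_2$ through the projection

The following lemma, proved in Appendix B, assumes nothing about the measure being projected. It therefore applies directly to $\bar\mu_k$, which need not be log-concave.

**Lemma 4 (projection).** *Let $\mu^*$ be as in Lemma 2, let $\mu$ be any probability measure on $\mathbb R^d$, and put $\delta=\|\mu-\mu^*\|_{\mathrm{TV}}$. For $R\ge1$, the image $\tilde\mu$ of $\mu$ under $P_{MR}$ satisfies*

$$\|\tilde\mu-\mu^*\|_{\mathrm{TV}}\le\delta+e^{1-R},\qquad \mathrm W_2(\tilde\mu,\mu^*)\le 2MR\sqrt\delta+M\sqrt{2e^{1-R}}.$$

### 4.3. Convergence analysis

**Theorem 5 (iteration complexity of DL-ULA).** *Let $\mu^*$ be $L$-smooth, log-concave and satisfy Assumption 1, and let $\mu_0$ be any probability measure. Run Algorithm 1 with*

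$$n_k=\lceil LM^2dk^2e^{3k}\rceil,\qquad \gamma_k=\frac{e^{-2k}}{Ld},\qquad \tau_k=Mk.$$

*Then, for every $k\ge1$,*

$$\|\tilde\mu_k-\mu^*\|_{\mathrm{TV}}\le 6e^{-k}, \tag{3}$$

$$\mathrm W_2^2(\tilde\mu_k,\mu^*)\le 12M^2(k+1)^2e^{-k}, \tag{4}$$

$$\mathrm{KL}(\bar\mu_{k+1};\mu^*)\le 18e^{-2(k+1)}. \tag{5}$$

*Consequently, for an accuracy $\epsilon\in(0,1]$, the following total numbers of ULA steps suffice:*

- *$N^{\mathrm{KL}}=\tilde{\mathcal O}(Ld^3\epsilon^{-3/2})$ for $\mathrm{KL}(\bar\mu_k;\mu^*)\le\epsilon$;*
- *$N^{\mathrm{TV}}=\tilde{\mathcal O}(Ld^3\epsilon^{-3})$ for $\|\tilde\mu_k-\mu^*\|_{\mathrm{TV}}\le\epsilon$;*
- *$N^{\mathrm W_2}=\tilde{\mathcal O}(Ld^9\epsilon^{-6})$ for $\mathrm W_2(\tilde\mu_k,\mu^*)\le\epsilon$.*

The proof is in Appendix C. The parameters are those of Rolland et al. (2020, Theorem 10), with $n_k$ rounded up to an integer.

**Initialization.** The original theorem requires $\mu_0$ to satisfy the growth condition as well. Our induction hypothesis is $\|\bar\mu_k-\mu^*\|_{\mathrm{TV}}\le3e^{-k}$, which holds automatically at $k=1$ because $3>e$. The first stage thus needs no analysis, and $\mu_0$ plays no role.

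**Comparison of the proofs.** Table 1 matches the two arguments step by step. Appendices A–C replace Lemmas 5–7 and Appendices A and B of the original paper. Appendix D has no counterpart there, since that paper takes the descent inequality as given.

| Step | Rolland et al. (2020) | This paper |
|---|---|---|
| Tail of $\mu^*$ | Imported moment bound and concentration theorem (Lemmas 5–7) | One change of variables |
| From TV to $\mathrm W_2$ | Truncation with four tail terms (Lemmas 14, 15) | Pointwise inequality (6) |
| TV cost of projecting | Tail estimate for $\bar\mu_k$, carried through the recursion | Also (6); does not enter the recursion |
| Induction | Auxiliary nonlinear sequence, started from a moment bound on $\mu_0$ | Fixed bound $3e^{-k}$, trivial at $k=1$ |
| General $M$ | Normalized theorem, then push-forward (Theorem 16, Lemma 18) | No separate step |

*Table 1. Ingredients of the two proofs. Numbers in the middle column refer to the original paper.*

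## 5. Conclusion

The three rates of DL-ULA follow from the descent inequality, a dilation and one coupling. Measuring the error before each projection removes the need to control moments or tails of the iterates. It also yields explicit error bounds at each stage, uniformly over the initial distribution.

## Appendix A. Proof of Lemma 2

Let $\|x\|>M$. Convexity and $f(0)=0$ give $f(Rx)\ge Rf(x)$, while Assumption 1 and (2) give $f(x)\ge d+1$. Hence $f(Rx)\ge f(x)+(R-1)(d+1)$. Substituting $y=Rx$,

$$\int_{\|y\|>MR}e^{-f(y)}\,\mathrm dy=R^d\int_{\|x\|>M}e^{-f(Rx)}\,\mathrm dx\le R^de^{-(R-1)(d+1)}\int_{\mathbb R^d}e^{-f(x)}\,\mathrm dx .$$

Since $R\le e^{R-1}$, the factor in front of the last integral is at most $e^{1-R}$. ∎

## Appendix B. Proof of Lemma 4

Couple $X\sim\mu$ and $Y\sim\mu^*$ so that $\Pr(X\ne Y)=\delta$, and write $P=P_{MR}$. Then

$$\|P(X)-Y\|\le\|P(X)-P(Y)\|+\|P(Y)-Y\|\le 2MR\,\mathbf 1_{\{X\ne Y\}}+(\|Y\|-MR)_+ . \tag{6}$$

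By Lemma 2, the right side is nonzero with probability at most $\delta+e^{1-R}$. This proves the TV bound. Lemma 2 also gives

$$\mathbb E(\|Y\|-MR)_+^2=M^2\int_0^\infty 2t\,\Pr\big(\|Y\|>M(R+t)\big)\,\mathrm dt\le 2M^2e^{1-R},$$

so taking $L^2$ norms in (6) proves the $\mathrm W_2$ bound. ∎

## Appendix C. Proof of Theorem 5

**Error bounds.** We show by induction that

$$\|\bar\mu_k-\mu^*\|_{\mathrm{TV}}\le3e^{-k}, \tag{7}$$

and obtain (3)–(5) along the way. For $k=1$, the right side of (7) exceeds $1$.

Assume (7) for some $k\ge1$. Lemma 4 with $R=k$ gives

$$\|\tilde\mu_k-\mu^*\|_{\mathrm{TV}}\le(3+e)e^{-k},\qquad \mathrm W_2(\tilde\mu_k,\mu^*)\le\big(\sqrt{12}\,k+\sqrt{2e}\big)Me^{-k/2},$$

which imply (3) and (4). Stage $k+1$ starts from the compactly supported law $\tilde\mu_k$, with $\gamma_{k+1}\le1/L$ and $\gamma_{k+1}n_{k+1}\ge M^2(k+1)^2e^{k+1}$. By Lemma 3 and (4),

$$\mathrm{KL}(\bar\mu_{k+1};\mu^*)\le\frac{12M^2(k+1)^2e^{-k}}{2M^2(k+1)^2e^{k+1}}+e^{-2(k+1)}=(6e+1)e^{-2(k+1)}\le18e^{-2(k+1)} .$$

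This is (5), and Pinsker's inequality turns it into (7) for $k+1$.

**Iteration counts.** At a point with $\|x\|=M$ we have $d+1\le f(x)\le LM^2/2$. Thus $LM^2\ge1$, and rounding at most doubles $n_k$. The first $k$ stages therefore use at most $3LM^2dk^2e^{3k}$ steps.

- For KL, take $k=\lceil\frac12\log(18/\epsilon)\rceil\ge2$. The cost is $\tilde{\mathcal O}(LM^2d\,\epsilon^{-3/2})$.
- For TV, take $k=\lceil\log(6/\epsilon)\rceil$. The cost is $\tilde{\mathcal O}(LM^2d\,\epsilon^{-3})$.
- For $\mathrm W_2$, put $A=4(1+M/\epsilon)$ and take $k=\lceil2\log(9A\log A)\rceil$. Then $k+1\le9\log A$, so (4) gives $\mathrm W_2(\tilde\mu_k,\mu^*)\le\epsilon A(k+1)e^{-k/2}\le\epsilon$. The cost is $\tilde{\mathcal O}(LM^2dA^6)$.

Substituting $M=\mathcal O(d)$ gives the three rates. ∎

## Appendix D. Proof of Lemma 3

For a probability density $p$, write $H(p)=\int p\log p$. By Lemma 2, $\mu^*$ has a finite second moment. Since $0\le f(x)\le L\|x\|^2/2$, both $\mathbb E_{\mu^*}f$ and $H(\mu^*)$ are finite.

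We use one standard fact, the Benamou–Brenier inequality (Ambrosio et al., 2008, Theorem 8.3.1). Let $(p_s)_{s\in[0,1]}$ be a weakly continuous path of probability densities with finite second moments. If $\partial_sp_s+\operatorname{div}(p_sv_s)=0$ for a vector field $v\in L^2(p_s\,\mathrm dz\,\mathrm ds)$, then

$$\mathrm W_2^2(p_0,p_1)\le\int_0^1\!\!\int\|v_s\|^2p_s\,\mathrm dz\,\mathrm ds. \tag{8}$$

We first treat the Gaussian step. The statement is the known evolution variational inequality for the heat flow (compare Durmus et al., 2019, Lemma 5).

**Lemma 6.** *Let $(U,Y)$ be square integrable with $Y\sim\mu^*$, let $g$ be an independent standard Gaussian vector, and let $\nu$ be the law of $U+\sqrt{2\gamma}\,g$. Then*

$$\mathrm W_2^2(\nu,\mu^*)+2\gamma\big(H(\nu)-H(\mu^*)\big)\le\mathbb E\|U-Y\|^2 .$$

*Proof.* Fix $0<a<\gamma$. For $s\in[0,1]$, let $p_s$ be the density of

$$Z_s=Y+s(U-Y)+\sigma_sg,\qquad \sigma_s^2=2\gamma-2a(1-s).$$

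This is a mixture of Gaussian densities with variance at least $\sigma_0^2>0$, and $p_1=\nu$. Put $b_s(z)=\mathbb E[U-Y\mid Z_s=z]$. Differentiating the Gaussian density under the expectation gives $\partial_sp_s=-\operatorname{div}(p_sb_s)+a\Delta p_s$, that is,

$$\partial_sp_s+\operatorname{div}(p_sv_s)=0,\qquad v_s=b_s-a\nabla\log p_s .$$

Both $b_s$ and $\nabla\log p_s(z)=-\mathbb E[g\mid Z_s=z]/\sigma_s$ belong to $L^2(p_s\,\mathrm dz\,\mathrm ds)$, and hence so does $v_s$. Integration by parts gives

$$H(p_1)-H(p_0)=\int_0^1\!\!\int\langle v_s,\nabla\log p_s\rangle\,p_s\,\mathrm dz\,\mathrm ds. \tag{9}$$

To justify (9), differentiate $\int\chi(z/r)\,p_s\log p_s\,\mathrm dz$, where $r\ge1$ and $\chi$ is smooth, compactly supported and equal to $1$ on the unit ball. We have $|\log p_s(z)|\le C(1+\|z\|^2)$ uniformly in $s$, because $p_s$ is bounded above and Jensen's inequality bounds $\log p_s$ below. The term containing $\nabla\chi$ therefore contributes at most $C'\int_0^1\int_{\|z\|\ge r}\|z\|\,\|v_s\|\,p_s\,\mathrm dz\,\mathrm ds$. This tends to $0$ as $r\to\infty$ by Cauchy–Schwarz, and the other terms converge by dominated convergence.

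Now complete the square:

$$\|v_s\|^2+2a\langle v_s,\nabla\log p_s\rangle\le\|v_s+a\nabla\log p_s\|^2=\|b_s\|^2 .$$

Integrating against $p_s\,\mathrm dz\,\mathrm ds$ and using (8), (9) and Jensen's inequality, we obtain

$$\mathrm W_2^2(p_0,\nu)+2a\big(H(\nu)-H(p_0)\big)\le\mathbb E\|U-Y\|^2 .$$

Since $p_0$ is an average of translates of $\mu^*$, convexity of $H$ gives $H(p_0)\le H(\mu^*)$. Also $\mathrm W_2^2(p_0,\mu^*)\le2(\gamma-a)d$. Letting $a\uparrow\gamma$ proves the lemma. ∎

*Proof of Lemma 3.* Every $\nu_i$ has a finite second moment, because $\nabla f$ is Lipschitz. Take any coupling $X\sim\nu_i$, $Y\sim\mu^*$ and an independent standard Gaussian $g$. Set $U=X-\gamma\nabla f(X)$ and $X'=U+\sqrt{2\gamma}\,g$, so that $X'\sim\nu_{i+1}$. Smoothness and $\gamma L\le1$ give

$$\mathbb Ef(X')\le\mathbb Ef(X)-\frac\gamma2\,\mathbb E\|\nabla f(X)\|^2+Ld\gamma,$$

and convexity gives $f(X)\le f(Y)+\langle\nabla f(X),X-Y\rangle$. Together these yield

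$$2\gamma\,\mathbb E[f(X')-f(Y)]\le\mathbb E\|X-Y\|^2-\mathbb E\|U-Y\|^2+2Ld\gamma^2 .$$

Add the inequality of Lemma 6, and use the identity

$$\mathrm{KL}(\nu_{i+1};\mu^*)=H(\nu_{i+1})-H(\mu^*)+\mathbb E[f(X')-f(Y)].$$

Taking the infimum over couplings, we find

$$2\gamma\,\mathrm{KL}(\nu_{i+1};\mu^*)\le\mathrm W_2^2(\nu_i,\mu^*)-\mathrm W_2^2(\nu_{i+1},\mu^*)+2Ld\gamma^2 .$$

Sum over $i=0,\dots,n-1$, divide by $2\gamma n$, and apply the convexity of KL. ∎
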